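\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{gevp}{GEVP}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ #1:\par\noindent}

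\title{Multilevel DDM solvers for Maxwell equations and for matrices with a hierarchical approximate inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
We construct a multilevel domain decomposition solver for invertible matrices that need be neither symmetric nor definite. Its coarse spaces are extracted from local near-kernels, and their dimensions are controlled on every level by the off-diagonal ranks of the exact inverse. It follows that the existence of a hierarchical approximate inverse is enough for a fast solver. Let $A$ be a hierarchical matrix of order $n$ and rank $r$, for the strongly admissible dyadic partition in a fixed dimension. If $\|I-BA\|\le1/2$ for some unknown $B$ of the same format, then an equally accurate inverse is computed deterministically in $O(nr^2)$ operations, up to powers of the number of levels and of the logarithm of the condition number.

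We also treat lowest-order edge elements on quasi-uniform meshes of a Lipschitz polyhedron of any topology, with a perfectly conducting boundary and measurable coefficients of bounded contrast. Up to the same factors, the cost is $O(n)$ for positive Maxwell equations with mass parameter at most $h^{-2}$, and $O(n+\omega^6)$ for nonsingular time-harmonic problems at frequency $\omega$. All counts are in exact arithmetic, and a bound on the condition number is part of the input.
\end{abstract}

\section{Domain decomposition and preliminaries}
\label{sec:prelim}

\subsection{Domain decomposition}

Let $A\in\CC^{n\times n}$ be invertible, with rows and columns indexed by a set $\cN$. Vectors carry the Euclidean norm and matrices the spectral norm. Throughout, $A$ is scaled, and a number $\kappa$ is given, so that
\begin{equation}
\label{eq:scaling}
\|A\|\le1,\qquad \kappa\ge\max(2,\|A^{-1}\|).
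\end{equation}
For $S\subset\cN$, the diagonal matrix $D_S$ keeps the entries in $S$ and sets the others to zero.

We use partitions $\cP_0,\dots,\cP_L$ of $\cN$ into \emph{cells}, with $L\ge1$ and $\cP_L=\{\cN\}$. Each cell of $\cP_\ell$, $\ell\ge1$, is a union of cells of $\cP_{\ell-1}$, its children. A cell is always considered together with its level. The matrices $(D_Q)_{Q\in\cP_\ell}$ form a Boolean partition of unity.

\begin{assumption}
\label{ass:dd}
For $1\le\ell\le L$ and $Q\in\cP_\ell$ we are given sets $Q\subset Q^+\subset Q^{++}$, which are unions of cells of $\cP_{\ell-1}$, and an orthogonal projection $\Pi_Q$ with
\begin{equation}
\label{eq:locality}
\Pi_Q=\Pi_QD_{Q^+},\qquad \Pi_QA=\Pi_QAD_{Q^{++}}.
\end{equation}
On level $L$ we have $\Pi_{\cN}=I$. Each $Q^{++}$ contains at most $k_0$ cells of $\cP_{\ell-1}$, and each cell of $\cP_{\ell-1}$ lies in $Q^{++}$ for at most $k_1$ cells $Q\in\cP_\ell$.
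\end{assumption}

Thus $\Pi_Q$ selects equations in the overlapping subdomain $Q^+$ that involve only the unknowns in $Q^{++}$. The number of equations left out is
\[
m_Q:=\rank(D_{Q^+}-\Pi_Q).
\]
For a finite element matrix one takes $\Pi_Q=D_{Q^+}$, so that $m_Q=0$, and $Q^{++}$ is $Q^+$ with one more layer of cells. We call the choice $\Pi_Q=D_{Q^+}$ the \emph{sparse case}. Other projections are needed only for the dense matrices of Section~\ref{sec:hmat}.

\subsection{Preliminaries}

The response in $Q$ to sources outside $Q^+$ is the block row
\[
\Gamma_Q:=D_QA^{-1}(I-D_{Q^+}).
\]
Let $\rho_Q(\epsilon)$ be the number of singular values of $\Gamma_Q$ that exceed $\epsilon$. By the min-max principle, this is the least codimension of a subspace on which $\|\Gamma_Q\bff\|\le\epsilon\|\bff\|$. It does not increase with $\epsilon$. The algorithm has no access to $\Gamma_Q$ or $\rho_Q$.

We fix a target accuracy $0<\eta\le1/2$ and write
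\begin{equation}
\label{eq:Lambda}
\Lambda:=L\log\kappa+\log(1/\eta).
\end{equation}
Operations are counted in exact arithmetic. As is customary, a dense Hermitian eigenvalue problem of order $m$ is charged $O(m^3)$ operations.

\subsection{Results and earlier work}

Our starting point is the method of Bootland, Dolean, Nataf and Tournier~\cite{BDNT20} for positive Maxwell equations. It splits the near-kernel of gradients with a partition of unity and completes it with GenEO eigenvectors~\cite{GenEO}. The matrix must be positive definite, the near-kernel must be supplied, and the coarse space has dimension proportional to $n$. The effect of an inexact coarse solver is analysed in~\cite{BDNT20}, while the construction of an efficient one is left open in~\cite{BDNT25}. We keep the idea of splitting local near-kernels, but compute them from the rows of $A$ and repeat the construction until no coarse problem remains. There are three results.
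\begin{enumerate}
\item Under \eqref{eq:scaling} and Assumption~\ref{ass:dd}, the method gives $\|I-M^{-1}A\|\le\eta$. A cell $Q$ contributes at most $\rho_Q(e^{-C\Lambda})+m_Q$ coarse vectors, where $C$ depends only on $k_1$ (Theorem~\ref{thm:main}).
\item If $A$ is a hierarchical matrix on dyadic cubes and has an approximate inverse of the same format, the cost is linear in $n$ up to powers of the rank, $L$ and $\Lambda$ (Theorem~\ref{thm:hmat}).
\item For the edge element problems of Section~\ref{sec:maxwell}, with coefficients of bounded contrast, the cost is $O(n\Lambda^8+\omega^6\Lambda^6)$ at frequency $\omega$. The second term is absent for positive problems with mass parameter at most $h^{-2}$ (Theorem~\ref{thm:maxwell}).
\end{enumerate}

Hierarchical approximations of inverses are known to \emph{exist} for many discretisations~\cite{BH03,FMP15}, including Maxwell's equations~\cite{FMP22}. Hierarchical inversion and factorisation~\cite{GH03,MHDY17}, surveyed in~\cite{LL26}, also need low ranks in their intermediate Schur complements. For elliptic problems the exact Schur complements have this property~\cite{Beb07,FMP15}, but it does not follow from the ranks of the inverse (Remark~\ref{rem:schur}). Complete guarantees are available under weak admissibility, where blocks between adjacent cells also have low rank~\cite{CGP06}, and for positive definite elliptic operators~\cite{SSO21}. To our knowledge, no earlier algorithm for the strongly admissible format has had both its accuracy and its cost derived from the existence of an approximate inverse alone.

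The local ingredients have precedents. Optimal approximation of local solution spaces is due to Babu\v{s}ka and Lipton~\cite{BL11}; see~\cite{MZ25} for $H(\curl)$ and~\cite{AJNT24} for an algebraic version. GenEO problems built from the rows of a least-squares system appear in~\cite{AJS22}. They are combined with block diagonal interpolation and recursion in~\cite{SAWT26}, with a two-level theory in~\cite{KSA26}. Multilevel GenEO condition number bounds for positive definite problems are proved in~\cite{BSSS}.

The new point is the control of the dimensions on all levels. A coarse operator has local solutions of its own, about which $A^{-1}$ gives no direct information. We therefore measure residuals with the original $A$ on every level, so that a local near-kernel vector is almost a local solution of the original equations. A shift that grows geometrically with the level absorbs the errors made below.

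\section{A multilevel Schwarz method}
\label{sec:method}

\subsection{The underlying Schwarz method}

The threshold and the shifts are
\begin{equation}
\label{eq:parameters}
\tau:=1+\kappa^2,\qquad
\mu_1:=\eta\,\bigl[2(1+k_1\tau)\bigr]^{-L/2},\qquad
\mu_{\ell+1}:=\sqrt\tau\,\mu_\ell .
\end{equation}
Then $\mu_1\le\dots\le\mu_{L+1}\le1$ and $\log(1/\mu_1)\le C\Lambda$, with $C$ depending only on $k_1$.

Each cell $Q$ will carry a space $V_Q$ of vectors supported in $Q$, and we set
\[
V_\ell:=\bigoplus_{Q\in\cP_\ell}V_Q .
\]
On level $0$, $V_Q$ consists of all vectors supported in $Q$, so $V_0=\CC^n$. Once $V_{\ell-1}$ is known, we define for $Q\in\cP_\ell$ the local space $X_Q:=D_{Q^{++}}V_{\ell-1}$ and, on it, the positive definite Hermitian form
\begin{equation}
\label{eq:bQ}
b_Q(\bv,\bw):=(\Pi_QA\bv,\Pi_QA\bw)+\mu_\ell^2(\bv,\bw).
\end{equation}

The system $A\bu=\bff$ is solved by one sweep from fine to coarse. Set $\bu_0:=0$. For $\ell=1,\dots,L$ and $Q\in\cP_\ell$, let $\by_Q$ be the minimiser over $X_Q$ of
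\begin{equation}
\label{eq:local}
J_Q(\by):=\|\Pi_Q(\bff-A\bu_{\ell-1}-A\by)\|^2+\mu_\ell^2\|\by\|^2,
\end{equation}
and make the restricted Schwarz update
\begin{equation}
\label{eq:update}
\bu_\ell:=\bu_{\ell-1}+\sum_{Q\in\cP_\ell}D_Q\by_Q .
\end{equation}
The result is linear in $\bff$, and we write $M^{-1}\bff:=\bu_L$. The levels above $\ell$ act as an inexact coarse solve in $V_\ell$.

\subsection{The Schwarz method with GenEO}

\begin{gevp}[Local near-kernel]
\label{gevp}
For $1\le\ell\le L$ and $Q\in\cP_\ell$, find $\bv\in X_Q\setminus\{0\}$ and $\lambda\in\R$ with
\[
(D_Q\bv,D_Q\bw)=\lambda\,b_Q(\bv,\bw)\qquad\text{for all }\bw\in X_Q.
\]
The space $V_Q$ is the span of the vectors $D_Q\bv$ for which $\lambda>\tau$.
\end{gevp}

Since $Q$ is a union of cells of $\cP_{\ell-1}$, we have $D_QX_Q\subset V_{\ell-1}$, and hence $V_\ell\subset V_{\ell-1}$. Expanding in a $b_Q$-orthonormal basis of eigenvectors gives the usual GenEO estimate
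\begin{equation}
\label{eq:geneo}
\dist(D_Q\bw,V_Q)^2\le\tau\,b_Q(\bw,\bw)\qquad\text{for all }\bw\in X_Q .
\end{equation}
The analysis has three steps.

\step{Size of the coarse spaces}%
For $Q\in\cP_\ell$ and $\bv\in X_Q$, the identity $\bv=A^{-1}A\bv$ gives
\[
D_Q\bv=D_QA^{-1}\Pi_QA\bv+D_QA^{-1}(D_{Q^+}-\Pi_Q)A\bv+\Gamma_QA\bv .
\]
On a subspace of $X_Q$ of codimension at most $m_Q+\rho_Q(\mu_\ell)$, the second term vanishes and the third has norm at most $\mu_\ell\|A\bv\|\le\mu_\ell\|\bv\|$. On this subspace,
\[
\|D_Q\bv\|^2\le\bigl(\kappa\|\Pi_QA\bv\|+\mu_\ell\|\bv\|\bigr)^2\le(\kappa^2+1)\,b_Q(\bv,\bv)=\tau\,b_Q(\bv,\bv).
\]
By the min-max principle, the number of eigenvalues of GEVP~\ref{gevp} above $\tau$ is at most this codimension. Therefore
\begin{equation}
\label{eq:dim}
\dim V_Q\le\rho_Q(\mu_\ell)+m_Q\le\rho_Q(\mu_1)+m_Q .
\end{equation}
On level $L$ we have $\Gamma_{\cN}=0$ and $m_{\cN}=0$, so $V_L=\{0\}$.

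\step{Stability of the local solves}%
Let $\bu=A^{-1}\bff$ and $\be_\ell:=\bu-\bu_\ell$. We follow the quantity
\[
\Phi_\ell:=\dist(\be_\ell,V_\ell)^2+\mu_{\ell+1}^2\|\be_\ell\|^2,\qquad 0\le\ell\le L .
\]
Fix $\ell\ge1$ and write $\be_{\ell-1}=\bv+\bg$, with $\bv\in V_{\ell-1}$ and $\bg\perp V_{\ell-1}$. For $Q\in\cP_\ell$, put
\[
\bv_Q:=D_{Q^{++}}\bv\in X_Q,\qquad \bw_Q:=\bv_Q-\by_Q .
\]
The quadratic part of $J_Q$ is $b_Q$ and its minimiser is $\by_Q$, so $J_Q(\bv_Q)=J_Q(\by_Q)+b_Q(\bw_Q,\bw_Q)$. Moreover $\bff-A\bu_{\ell-1}=A\be_{\ell-1}$, and $\Pi_QA\bv_Q=\Pi_QA\bv$ by \eqref{eq:locality}. Hence
\[
b_Q(\bw_Q,\bw_Q)\le J_Q(\bv_Q)=\|\Pi_QA\bg\|^2+\mu_\ell^2\|D_{Q^{++}}\bv\|^2 .
\]
We have $\|\Pi_QA\bg\|\le\|D_{Q^{++}}A\bg\|$. Summing over $Q$, and using $\|A\|\le1$ and $\|\bv\|\le\|\be_{\ell-1}\|$, we obtain
\begin{equation}
\label{eq:stability}
\sum_{Q\in\cP_\ell}b_Q(\bw_Q,\bw_Q)\le k_1\bigl(\|\bg\|^2+\mu_\ell^2\|\bv\|^2\bigr)\le k_1\Phi_{\ell-1}.
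\end{equation}

\step{Passage to the next level}%
Since $\bv=\sum_QD_Q\bv_Q$, the update \eqref{eq:update} gives
\[
\be_\ell=\bg+\sum_{Q\in\cP_\ell}D_Q\bw_Q .
\]
The terms of the sum have disjoint supports. Both they and $V_\ell$ lie in $V_{\ell-1}$, which is orthogonal to $\bg$. Thus \eqref{eq:geneo} and \eqref{eq:stability} yield
\[
\dist(\be_\ell,V_\ell)^2=\|\bg\|^2+\sum_Q\dist(D_Q\bw_Q,V_Q)^2\le(1+k_1\tau)\,\Phi_{\ell-1}.
\]
Next, $\mu_{\ell+1}\le1$ and $\mu_{\ell+1}^2\|\bw_Q\|^2=\tau\mu_\ell^2\|\bw_Q\|^2\le\tau\,b_Q(\bw_Q,\bw_Q)$. Therefore
\[
\mu_{\ell+1}^2\|\be_\ell\|^2\le\|\bg\|^2+\tau\sum_Qb_Q(\bw_Q,\bw_Q)\le(1+k_1\tau)\,\Phi_{\ell-1}.
\]
Adding the two bounds gives $\Phi_\ell\le2(1+k_1\tau)\Phi_{\ell-1}$. Finally, $\Phi_0=\mu_1^2\|\bu\|^2$ and $V_L=\{0\}$, so
\[
\|\be_L\|^2\le\Phi_L\le\bigl[2(1+k_1\tau)\bigr]^L\mu_1^2\|\bu\|^2=\eta^2\|\bu\|^2 .
\]

\medskip
The three steps prove the following result.

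\begin{theorem}
\label{thm:main}
Let $A$ be any invertible matrix satisfying \eqref{eq:scaling} and Assumption~\ref{ass:dd}. With the parameters \eqref{eq:parameters},
\[
\|I-M^{-1}A\|\le\eta,\qquad\text{and}\qquad
\dim V_Q\le\rho_Q(\mu_1)+m_Q
\]
for every cell $Q$ on the levels $1,\dots,L$.
\end{theorem}

\subsection{Cost of the coarse solves}

In the sparse case, the levels above the first can be processed without vectors of length $n$.

\begin{lemma}
\label{lem:cost}
In the sparse case, the method can be set up in $O(S_3)$ operations and applied to a vector in $O(S_2)$ operations, where
\[
S_j:=\sum_{\ell=0}^{L-1}\sum_{P\in\cP_\ell}(1+\dim V_P)^j .
\]
The constants depend only on $k_0$ and $k_1$.
\end{lemma}

\begin{proof}
Let the columns of $Z_\ell$ be orthonormal bases of the spaces $V_P$, $P\in\cP_\ell$, with $Z_0=I$. Then $Z_\ell=Z_{\ell-1}T_\ell$, where $T_\ell$ has one diagonal block for each cell of $\cP_\ell$. We store $T_\ell$ but not $Z_\ell$. For $P\in\cP_\ell$, $\ell<L$, set
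\[
N_P:=Z_\ell^*A^*D_PAZ_\ell,\qquad \br_P:=Z_\ell^*A^*D_P(\bff-A\bu_\ell).
\]
If $Q\in\cP_{\ell+1}$ and $P\subset Q^+$, then by \eqref{eq:locality} both vanish outside the coordinates that belong to $X_Q$. On level $0$ they are formed directly from $A$ and $\bff$.

Now let $Q\in\cP_\ell$, $\ell\ge1$, and let $P$ range over $\cP_{\ell-1}$. In the basis $Z_{\ell-1}$, the form $b_Q$ has matrix $\mu_\ell^2I+\sum_{P\subset Q^+}N_P$, and $D_Q$ is a Boolean diagonal matrix. The normal equations of \eqref{eq:local} have right-hand side $\sum_{P\subset Q^+}\br_P$. Solving GEVP~\ref{gevp} and orthonormalising gives the block of $T_\ell$ for $Q$. We also store a Cholesky factor of $b_Q$. Writing $\bu_\ell-\bu_{\ell-1}=Z_{\ell-1}\bc_\ell$, we have for $\ell<L$
\[
N_Q=T_\ell^*\Bigl(\sum_{P\subset Q}N_P\Bigr)T_\ell,\qquad
\br_Q=T_\ell^*\sum_{P\subset Q}(\br_P-N_P\bc_\ell).
\]
These formulae need only the rows of $T_\ell$ that belong to $X_Q$ and the columns that belong to $X_{Q'}$, where $Q'$ is the parent of $Q$. At the end, $\bu_L=\bc_1+T_1(\bc_2+T_2(\bc_3+\cdots))$.

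Each cell thus requires a bounded number of dense operations of order at most $\dim X_Q+\dim X_{Q'}$, the second term being absent on level $L$. They have cubic cost in the set-up and quadratic cost in the application. A cell has at most $k_0$ children, and H\"older's inequality gives
\[
\sum_{Q\in\cP_\ell}(\dim X_Q)^j\le k_0^{j-1}k_1\sum_{P\in\cP_{\ell-1}}(\dim V_P)^j .
\]
Summing over the levels finishes the proof.
\end{proof}

\section{A method for hierarchical matrices}
\label{sec:hmat}

\subsection{The underlying decomposition}
\label{sub:cubes}

Attach each index to a point of $[0,1)^d$. The cells of $\cP_\ell$ are now the nonempty sets of indices that lie in one half-open dyadic cube of side $H_\ell:=2^{\ell-L}$. Suppose that a cell of $\cP_0$ has at most $n_0$ indices. In this section constants depend only on $d$ and $n_0$. For quasi-uniform meshes of a fixed domain or surface, $L=O(\log n)$.

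Two cells of the same level are \emph{neighbours} if the closures of their cubes meet. For a cell $Q$ of any level, $Q^+$ is the union of its neighbours, including $Q$ itself. For $Q\in\cP_\ell$, $\ell\ge1$, let $Q^{++}$ be the union of the sets $P^+$ over all $P\in\cP_{\ell-1}$ with $P\subset Q^+$. We may then take $k_0=8^d$ and $k_1=4^d$.

A block $P\times P'$ is \emph{admissible} if $P$ and $P'$ are cells of the same level that are not neighbours, but whose parents are. The admissible blocks and the blocks between neighbours in $\cP_0$ partition $\cN\times\cN$. A \emph{hierarchical matrix of rank $r$} has rank at most $r$ on each admissible block, and each such block is stored as a product of a left and a right factor. This is the strongly admissible $\mathcal H$-matrix format, see~\cite{GH03}. A matrix is \emph{local} if all its admissible blocks vanish. Local matrices fall under the sparse case.

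Let $Y$ be a hierarchical matrix of rank $r$ and let $P$ be a cell. The block row $D_PY(I-D_{P^+})$ is tiled by parts of admissible blocks whose row cell is $P$ or an ancestor of $P$. There are at most $6^d$ of these on each level, so
\begin{equation}
\label{eq:blockrow}
\rank D_PY(I-D_{P^+})\le 6^dLr .
\end{equation}
If $A$ is hierarchical, let $\Theta_P$ be the orthogonal projection onto the span of the columns of the left factors of these blocks of $A$, each multiplied by $D_P$. Then $(D_P-\Theta_P)A(I-D_{P^+})=0$. Hence
\begin{equation}
\label{eq:PiH}
\Pi_Q:=\sum_{P\in\cP_{\ell-1},\ P\subset Q^+}(D_P-\Theta_P),\qquad Q\in\cP_\ell,
\end{equation}
satisfies \eqref{eq:locality}, with $m_Q\le36^dLr$. There are no admissible blocks on the levels $L-1$ and $L$, so $\Pi_{\cN}=I$ and Assumption~\ref{ass:dd} holds.

\begin{remark}[A converse bound]
Let $A$ be local, and let $Q^\sharp$ be the union of the cells at most three cubes away from $Q\in\cP_\ell$. If $\bff$ vanishes on $Q^\sharp$, then $D_Q\bu_\ell=0$. Indeed, $P^\sharp\subset Q^\sharp$ for each $P\in\cP_{\ell-1}$ in $Q^{++}$, so by induction $\bu_{\ell-1}$ vanishes on $Q^{++}$, and $\by_Q=0$. Since $\bu_L-\bu_\ell\in V_\ell$, the range of $D_QM^{-1}(I-D_{Q^\sharp})$ lies in $V_Q$. Also $\|A^{-1}-M^{-1}\|\le\eta\kappa$. Thus $\dim V_Q$ is at least the number of singular values of $D_QA^{-1}(I-D_{Q^\sharp})$ above $\eta\kappa$. Together with \eqref{eq:dim}, this places each computed dimension between two numerical ranks of the exact inverse.
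\end{remark}

\begin{remark}[Elimination can destroy low ranks]
\label{rem:schur}
Take an $m\times m\times m$ grid, $m=2^L\ge4$, with one index in each finest cube. Let $G$ be the backward difference in the direction $x_2$ on a grid plane orthogonal to the $x_1$ axis. On the two planes adjacent to $x_1=1/2$ let
\[
A=\begin{pmatrix}G&I\\ I&0\end{pmatrix},\qquad\text{so that}\qquad
A^{-1}=\begin{pmatrix}0&I\\ I&-G\end{pmatrix},
\]
and let $A$ be the identity elsewhere. Both matrices are local and have norm at most $3$. After scaling, Theorem~\ref{thm:main} gives $V_1=\{0\}$. However, eliminating the half $x_1<1/2$ produces the Schur complement $-G^{-1}$ on the second plane. This operator sums along grid lines. Its block from the first to the last quarter of $m/4$ adjacent lines has $m/4$ singular values equal to $m/4$.
\end{remark}

\subsection{Inexact inverses}

Theorem~\ref{thm:main} involves ranks at the very fine accuracy $\mu_1$. We now show that a crude hierarchical preconditioner already controls them. Using the product estimate of~\cite{GH03} repeatedly would multiply the rank at each step, so we treat a long product all at once.

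\begin{lemma}
\label{lem:improve}
Let $A$ and $B$ be hierarchical matrices of rank $r\ge1$, with $A$ as in \eqref{eq:scaling}. Suppose that $\|p(BA)\|\le1/2$ for a polynomial $p$ of degree at most $\nu$ with $p(0)=1$. Then, for every cell $Q$ and $0<\epsilon\le1$,
\[
\rho_Q(\epsilon)\le CLr\,\bigl(\nu\log(\kappa/\epsilon)\bigr)^{d+1}.
\]
\end{lemma}

\begin{proof}
Let $s:=\lceil\log_2(\kappa/\epsilon)\rceil$ and define the polynomial $q$ by $p(t)^s=1-tq(t)$. Then
\[
\|A^{-1}-q(BA)B\|=\|p(BA)^sA^{-1}\|\le\epsilon .
\]
So it suffices to bound the rank of $D_Q\,q(BA)B\,(I-D_{Q^+})$. Put $Y_i:=B$ for odd $i$ and $Y_i:=A$ for even $i$. The matrix $q(BA)B$ is a linear combination of the products $Y_1\cdots Y_j$ with $1\le j\le m:=2\nu s$.

Let $Q\in\cP_\ell$, and let $a$ be the least integer with $2^a\ge m$. If $\ell<a$, then $Q$ has at most $n_0m^d$ indices and we are done. Otherwise split each factor on level $\ell-a$:
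\[
Y_i^{\rm near}:=\sum_{P\in\cP_{\ell-a}}D_PY_iD_{P^+},\qquad
Y_i^{\rm far}:=\sum_{P\in\cP_{\ell-a}}D_PY_i(I-D_{P^+}).
\]
Let $E_0:=D_Q$ and $E_i:=D_QY_1^{\rm near}\cdots Y_i^{\rm near}$. Each near factor reaches across one layer of cubes of level $\ell-a$, and $Q^+$ extends $2^a$ such layers beyond $Q$. Thus $E_i=E_iD_{Q^+}$ for $i\le m$. Expanding according to the first far factor,
\[
D_QY_1\cdots Y_j=E_j+\sum_{i=1}^{j}E_{i-1}D_{Q^+}Y_i^{\rm far}\,Y_{i+1}\cdots Y_j .
\]
Multiplication on the right by $I-D_{Q^+}$ removes $E_j$. For every $j\le m$, what remains has its range in one and the same space,
\[
\sum_{i=1}^m\operatorname{range}\bigl(E_{i-1}D_{Q^+}Y_i^{\rm far}\bigr).
\]
The set $Q^+$ contains at most $(3\cdot2^a)^d\le(6m)^d$ cells of $\cP_{\ell-a}$. By \eqref{eq:blockrow}, this space has dimension at most $m(6m)^d6^dLr$.
\end{proof}

\subsection{Cost of the method}

\begin{theorem}
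\label{thm:hmat}
In the setting of Section~\ref{sub:cubes}, let $A$ be an invertible hierarchical matrix of rank $r\ge1$, given by its factors and satisfying \eqref{eq:scaling}. Suppose that there exist a hierarchical matrix $B$ of rank $r$ and a polynomial $p$ of degree at most $\nu$ with
\[
p(0)=1,\qquad\|p(BA)\|\le\tfrac12 .
\]
Then the method of Section~\ref{sec:method} with the projections \eqref{eq:PiH}, which uses neither $B$ nor $p$, achieves $\|I-M^{-1}A\|\le\eta$. Its set-up and each application take, respectively,
\[
O\bigl(nr^2L^3(\nu\Lambda)^{2d+2}\bigr)\qquad\text{and}\qquad O\bigl(nrL^2(\nu\Lambda)^{d+1}\bigr)
\]
operations. If $\|I-BA\|\le1/2$, one may take $\nu=1$.
\end{theorem}

\begin{proof}
The accuracy is that of Theorem~\ref{thm:main}. That theorem and Lemma~\ref{lem:improve} also give $\dim V_Q\le s$ for all cells, with $s:=CLr(\nu\Lambda)^{d+1}\ge Lr$. Hence $\dim X_Q\le\min(k_0s,\#Q^{++})$.

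Here we store the basis vectors explicitly, each on its own cell. An orthonormal basis for the range of $\Theta_P$ costs $O((Lr)^2\#P)$ operations. Each index belongs to $O(L)$ admissible blocks and to $O(1)$ blocks between finest neighbours. So the product $\Pi_QA\bv$, for $\bv$ supported in $Q^{++}$, costs $O(Lr\,\#Q^{++})$.

We compute and store this product for each basis vector of $X_Q$. We then form and factorise the matrix of $b_Q$, solve GEVP~\ref{gevp}, and form an orthonormal basis of $V_Q$. All of this takes $O(s^2\#Q^{++})$ operations. On each level $\sum_Q\#Q^{++}\le k_1n$, so the set-up costs $O(nLs^2)$.

In an application, each level needs one residual, at cost $O(nLr)$, and the local solves, at cost $O(s\,\#Q^{++})$ each. The total is $O(nLs)$.
\end{proof}

\section{A method for Maxwell equations}
\label{sec:maxwell}

\subsection{The underlying problem}
\label{sub:problem}

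Let $\Omega\subset(0,1)^3$ be a Lipschitz polyhedron, not necessarily convex or simply connected. It carries a shape-regular, quasi-uniform tetrahedral mesh whose largest element diameter is $h\le1/2$. Let $\mathcal X_h\subset H_0(\curl,\Omega)$ be the lowest-order N\'ed\'elec space and $\mathcal S_h\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions, both over $\CC$. Functions are extended by zero outside $\Omega$, and $\|\cdot\|_S$ is the $L^2$ norm on a set $S$. We consider
\[
a(u,v):=(\alpha\curl u,\curl v)_\Omega+\gamma\,(\beta u,v)_\Omega,\qquad\gamma\in\CC\setminus\{0\}.
\]

\begin{assumption}
\label{ass:maxwell}
The coefficients $\alpha,\beta\colon\Omega\to\CC^{3\times3}$ are measurable and bounded, and their Hermitian parts are uniformly positive definite. The matrix of $a$ in the standard basis of $\mathcal X_h$ is invertible, and $A$ is a scalar multiple of it that satisfies \eqref{eq:scaling}.
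\end{assumption}

In this section constants depend only on $\Omega$, the mesh regularity and the upper and lower bounds for $\alpha$ and $\beta$. We set
\begin{equation}
\label{eq:omega}
\omega:=\begin{cases}0&\text{if $\gamma$ is real and }0<\gamma\le h^{-2},\\ |\gamma|^{1/2}&\text{otherwise.}\end{cases}
\end{equation}
The first case is the positive problem of~\cite{BDNT20}. The second includes the time-harmonic problem, $\gamma=-\omega^2$.

Attach each unknown to the midpoint of its edge, and use the decomposition of Section~\ref{sub:cubes} with $h\le2^{-L}<2h$. Then $n_0\le C$ and $A$ is local. The number $n$ of unknowns is of order $h^{-3}$.

We use two published facts.
\begin{enumerate}
\item[(i)] Every $w\in H_0(\curl,\Omega)$ can be written as $w=z+\nabla\varphi$, with $z\in H_0^1(\Omega)^3$ and $\varphi\in H_0^1(\Omega)$ linear in $w$, such that $\|\nabla\varphi\|_\Omega\le C\|w\|_\Omega$ and $\|\nabla z\|_\Omega\le C(\|w\|_\Omega+\|\curl w\|_\Omega)$. No condition on the topology is needed~\cite{HP20}.
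\item[(ii)] There is a projection $\pi_h$ of $L^2(\Omega)^3$ onto $\mathcal X_h$, bounded uniformly in $h$, which maps $\nabla H_0^1(\Omega)$ into $\nabla\mathcal S_h$~\cite{CW08}.
\end{enumerate}
For $w\in\mathcal X_h$, define $p\in\mathcal S_h$ by $\nabla p=\pi_h\nabla\varphi$. Then $w-z-\nabla p=\pi_hz-z$. As $\pi_h$ is a bounded projection, this difference is at most a constant times the best approximation error of $z$ in $\mathcal X_h$, and hence at most $Ch\|\nabla z\|_\Omega$. We obtain a decomposition of the type used in~\cite{HX07}:
\begin{equation}
\label{eq:regular}
\begin{gathered}
\|\nabla p\|_\Omega\le C\|w\|_\Omega,\\
\|\nabla z\|_\Omega+h^{-1}\|w-z-\nabla p\|_\Omega\le C\bigl(\|w\|_\Omega+\|\curl w\|_\Omega\bigr).
\end{gathered}
\end{equation}

Let $r_h$ and $I_h$ be the edge and nodal interpolants. For a real Lipschitz function $\theta$ and an element $K$, put $\theta_K:=\max_K\theta$ and $\osc_K\theta:=\max_K\theta-\min_K\theta$. For $u\in\mathcal X_h$ and $p\in\mathcal S_h$,
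\begin{equation}
\label{eq:super}
\begin{aligned}
\|r_h(\theta u)-\theta_Ku\|_K+h\|\curl r_h(\theta u)-\theta_K\curl u\|_K&\le C(\osc_K\theta)\|u\|_K,\\
h\|\nabla I_h(\theta p)-\theta_K\nabla p\|_K&\le C(\osc_K\theta)\|p\|_K .
\end{aligned}
\end{equation}
To see this, bound the degrees of freedom of $(\theta-\theta_K)u$ and $(\theta-\theta_K)p$ on $K$ by maximum norms, and use inverse inequalities.

\subsection{Size of the coarse spaces}

The next proof iterates a Caccioppoli inequality, following the strategy of~\cite{BH03,FMP15}; see~\cite{FMP22,MZ25} for Maxwell's equations. We work in a thin shell around the cell, so that the frequency enters through an area rather than a volume.

\begin{lemma}
\label{lem:rank}
Under Assumption~\ref{ass:maxwell}, there is a constant $C$ such that, for every cell $Q$ with cube of side $H$ and every integer $k\ge1$,
\[
\rho_Q\bigl(C\kappa^22^{-k}\bigr)\le Ck^2\bigl(k^2+\omega^2H^2\bigr).
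\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the boundary of the cube of side $2H$ concentric with that of $Q$. Let $\Sigma_t$ be the set of points at distance at most $t$ from $\Sigma$ in the maximum norm. Put
\[
\delta:=\min\Bigl(\frac{H}{12k},\frac1\omega\Bigr),\qquad\sigma:=c_*\delta,
\]
where $1/0=\infty$ and the constant $c_*\in(0,1]$ is fixed below. Given $\bff\in\CC^n$, let $u\in\mathcal X_h$ have coefficient vector $\bu:=A^{-1}(I-D_{Q^+})\bff$. Every unknown whose edge lies in $\Sigma_{5H/12}$ belongs to $Q^+$, so
\begin{equation}
\label{eq:harmonic}
a(u,v)=0\qquad\text{for all }v\in\mathcal X_h\text{ supported in }\Sigma_{5H/12}.
\end{equation}

\step{Reduction to the shell}%
Let $Q'$ be the set of unknowns whose midpoints lie on or inside $\Sigma$, and let $\mathcal E$ be the set of unknowns of the elements that meet $\Sigma$. Since $Q\subset Q'\subset Q^+$, we have $D_{Q'}A\bu=0$ and
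\[
\Gamma_Q\bff=D_Q\bu=D_QA^{-1}(AD_{Q'}-D_{Q'}A)\bu .
\]
A nonzero entry of the commutator couples two edges of one element, of which exactly one is in $Q'$. That element meets $\Sigma$. Hence
\begin{equation}
\label{eq:shell}
\|\Gamma_Q\bff\|\le2\kappa\,\|D_{\mathcal E}\bu\| .
\end{equation}
In particular $\rank\Gamma_Q\le\#\mathcal E\le C(H/h)^2$. If $h>\sigma$, this is at most $C(H/\delta)^2\le C(k^2+\omega^2H^2)$ and the lemma follows. From now on $h\le\sigma$.

\step{Estimate of the curl}%
Fix $t\in\{\delta,5\delta,\dots,(4k-3)\delta\}$ and let $U:=\|u\|_{\Sigma_{t+4\delta}}$. Note that $t+4\delta\le5H/12$. Let $\chi$ take values in $[0,1]$, equal $1$ on $\Sigma_{t+2\delta}$, vanish outside $\Sigma_{t+3\delta}$, and have Lipschitz constant at most $1/\delta$. Elements with $\chi_K>0$ lie in $\Sigma_{t+4\delta}$, so we may test \eqref{eq:harmonic} with $v:=r_h(\chi^2u)$.

Put $R^2:=\sum_K\chi_K^2\|\curl u\|_K^2$. Since $\osc_K\chi^2\le2\chi_Kh/\delta$, \eqref{eq:super} gives
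\[
0=\operatorname{Re}a(u,v)\ge cR^2-C\delta^{-1}RU+\operatorname{Re}\bigl[\gamma(\beta u,v)_\Omega\bigr].
\]
The last term is at least $-C\delta^{-2}U^2$. In the second case of \eqref{eq:omega}, this follows from $|\gamma|\le\delta^{-2}$ and $\|v\|_\Omega\le CU$. In the first case it follows from $0<\gamma h^2\le1$ and
\[
\operatorname{Re}(\beta u,v)_K\ge\bigl(c\chi_K^2-C\chi_Kh/\delta\bigr)\|u\|_K^2\ge-C(h/\delta)^2\|u\|_K^2,
\]
summed over the elements with $\chi_K>0$. Therefore $R\le C\delta^{-1}U$. By \eqref{eq:super}, the field $w:=r_h(\chi u)$ satisfies
\begin{equation}
\label{eq:w}
\|w\|_\Omega\le CU,\qquad\|\curl w\|_\Omega\le C\delta^{-1}U .
\end{equation}

\step{Decay across one layer}%
Take $z$ and $p$ from \eqref{eq:regular} for this $w$. They are linear in $\bff$. We require that they have mean zero on each cube of the grid $\sigma\mathbb Z^3$ that meets $\Sigma_{t+2\delta}$. These cubes lie in $\Sigma_{4k\delta}$, whose volume is at most $CH^2k\delta$. So we impose at most $Cc_*^{-3}k(H/\delta)^2$ linear conditions on $\bff$. Poincar\'e's inequality on the cubes, \eqref{eq:regular}, \eqref{eq:w} and $h\le\sigma\le\delta\le1$ then give
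\begin{equation}
\label{eq:small}
\|w-\nabla p\|_{\Sigma_{t+2\delta}}+\delta^{-1}\|p\|_{\Sigma_{t+2\delta}}\le C\sigma\delta^{-1}U=Cc_*U .
\end{equation}

Let $\psi$ take values in $[0,1]$, equal $1$ on $\Sigma_t$, vanish outside $\Sigma_{t+\delta}$, and have Lipschitz constant at most $1/\delta$. Elements with $\psi_K>0$ lie in $\Sigma_{t+2\delta}$, and $u=w$ on them. Let $q:=I_h(\psi p)$. Testing \eqref{eq:harmonic} with $\nabla q$ and dividing by $\gamma$ gives $(\beta u,\nabla q)_\Omega=0$. By \eqref{eq:super} and \eqref{eq:small},
\begin{align*}
c\|u\|_{\Sigma_t}^2&\le\operatorname{Re}\sum_K\psi_K(\beta u,u)_K\\
&=\operatorname{Re}\sum_{K:\,\psi_K>0}\bigl(\beta u,\ \psi_K(w-\nabla p)+(\psi_K\nabla p-\nabla q)\bigr)_K\le Cc_*U^2 .
\end{align*}
Here $c$ and $C$ do not depend on $c_*$. We fix $c_*$ so small that
\[
\|u\|_{\Sigma_t}\le\tfrac12\|u\|_{\Sigma_{t+4\delta}} .
\]

\step{Iteration}%
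Impose the conditions for all $k$ values of $t$. They define a subspace of vectors $\bff$ of codimension at most
\[
Ck^2(H/\delta)^2\le Ck^2(k^2+\omega^2H^2),
\]
on which $\|u\|_{\Sigma_\delta}\le2^{-k}\|u\|_\Omega$. The elements that meet $\Sigma$ lie in $\Sigma_\delta$. On each element, $\|u\|_K^2$ is comparable to $h$ times the sum of the squared moduli of the coefficients. Thus
\[
\|D_{\mathcal E}\bu\|\le C2^{-k}\|\bu\|\le C2^{-k}\kappa\|\bff\|,
\]
and \eqref{eq:shell} completes the proof.
\end{proof}

\subsection{Cost of the method}

\begin{theorem}
\label{thm:maxwell}
In the setting of Section~\ref{sub:problem}, let Assumption~\ref{ass:maxwell} hold and let $\omega$ be given by \eqref{eq:omega}. From $A$, $\kappa$ and the cells, the method of Section~\ref{sec:method} computes $M^{-1}$ with $\|I-M^{-1}A\|\le\eta$. Its coarse spaces satisfy
\[
\dim V_Q\le C\Lambda^2\bigl(\Lambda^2+\omega^2H_\ell^2\bigr),\qquad Q\in\cP_\ell .
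\]
Its set-up and each application take, respectively,
\[
O\bigl(h^{-3}\Lambda^8+\omega^6\Lambda^6\bigr)\qquad\text{and}\qquad O\bigl((h^{-3}+\omega^4)\Lambda^4\bigr)
\]
operations.
\end{theorem}

\begin{proof}
By \eqref{eq:parameters} there is an integer $k=O(\Lambda)$ with $C\kappa^22^{-k}\le\mu_1$. Theorem~\ref{thm:main} and Lemma~\ref{lem:rank} give the accuracy and the dimension bound for $\ell\ge1$. On level $0$ the bound holds because $n_0\le C$.

Level $\ell$ has at most $8^{L-\ell}=H_\ell^{-3}$ cells, each with at most $n_08^\ell$ indices. Hence
\[
1+\dim V_Q\le C\min(8^\ell,\Lambda^4)+C\Lambda^2\omega^2H_\ell^2 .
\]
For $j=2,3$, summing geometric series gives
\begin{align*}
S_j&\le C\sum_{\ell=0}^{L-1}8^{L-\ell}\min(8^\ell,\Lambda^4)^j+C(\Lambda\omega)^{2j}\sum_{\ell=0}^{L-1}H_\ell^{2j-3}\\
&\le C8^L\Lambda^{4(j-1)}+C(\Lambda\omega)^{2j}.
\end{align*}
Since $8^L\le h^{-3}$, Lemma~\ref{lem:cost} gives the operation counts.
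\end{proof}

For $0<\gamma\le h^{-2}$, coercivity and an inverse inequality allow $\kappa=C/(\gamma h^2)$. A subdomain of side $H$ then contributes $O(\Lambda^4)$ coarse vectors, whereas the split near-kernel of~\cite{BDNT20} contributes a number of order $(H/h)^3$. The discrete gradient appears in the proof but is not an input.

For the time-harmonic problem, the distance to a resonance enters only through $\log\kappa$. Up to powers of $\Lambda$, the cost is linear in $n$ whenever $\omega^2h$ is bounded. With a fixed number of points per wavelength, $\omega^6$ is of order $n^2$, and the bound does not improve on nested dissection.

\subsubsection*{Scope}

These are complexity results in exact arithmetic. The shift $\mu_1$ is very small, and we give neither a rounding error analysis nor numerical experiments. The accuracy in Theorem~\ref{thm:main} holds for any coefficients that make $A$ invertible. The constants in the cost bounds of Theorem~\ref{thm:maxwell} depend on the domain and on the contrast.

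\end{document}
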